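# INTERSECTIONS OF MANY GENERALIZED POLYMATROIDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Frank's intersection theorem for two generalized polymatroids is extended in two ways. Total dual integrality holds for every choice of generalized polymatroids on prescribed ground sets exactly when these sets form a hypergraph without odd cycles. For arbitrary ground sets we prove a rounding theorem for nonnegative points of a generalized polymatroid that satisfy further sub- and supermodular bounds with a sufficient margin. As an application, suppose that the nonzero increments of $k\ge3$ polymatroid functions are at least the positive integers $t_1\le\dots\le t_k$, respectively. Then requiring integrality in the intersection costs at most a fraction $12(k-2)/\sqrt{t_2t_3}$ of the linear optimum. For fixed $k$ this order is best possible.

## 1. INTRODUCTION

Throughout, $S$ is a finite set and $x(A)=\sum_{e\in A}x_e$. An integer-valued, nondecreasing, submodular function $f$ with $f(\emptyset)=0$ determines the *polymatroid* $\{x\ge0:\ x(A)\le f(A)\text{ for }A\subseteq S\}$. A linear system is *totally dual integral* (TDI) if the dual program has an integral optimum for every integral objective for which it has an optimum. A TDI system with integral right-hand sides defines an integral polyhedron [9].

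Edmonds [8] proved that the system describing the intersection of two polymatroids is TDI. Frank introduced generalized polymatroids, or *g-polymatroids*, which carry lower bounds as well, and proved the following.

**Intersection Theorem** ([10]). *The defining systems of two g-polymatroids together form a TDI system.*

Related exact results include Schrijver's framework [17], the theory of unimodular systems of Danilov and Koshevoy [7], and a theorem on two submodular flow systems [1]. Frank, Király, Pap and Pritchard [11] showed that no larger class of polyhedra has integral pairwise intersections. We therefore try to increase the number of polyhedra. Integrality fails already for three matroids, and the following estimates are known.

**Theorem** ([6], [16]). *Over the intersection of $k$ matroid polytopes, the linear optimum is at most $k-1+1/k$ times the integer optimum. For $k=3$ the best possible factor is $2$.*

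Small errors can be achieved when the additional constraints are individual linear inequalities. Király, Lau and Singh [15] add degree bounds to one matroid or to a submodular flow. The rounding of Chekuri, Vondrák and Zenklusen [4] allows linear inequalities to be added to two matroids when their right-hand sides are large compared with the logarithm of their number. In [2] this rounding is used to control densities in matroids, under a hypothesis logarithmic in $|S|$.

This paper gives two extensions of the intersection theorem. Theorem 1 determines the families of ground sets on which total dual integrality always holds. Theorem 2, the main result, extends the integrality of the intersection to arbitrary ground sets. It keeps one g-polymatroid exact and asks for a margin in the other constraints. The margin does not depend on $|S|$, and it is zero when there are only two polyhedra.

To describe a consequence, call a function, and its polymatroid, *$t$-coarse* if every increment $f(A+e)-f(A)$ is zero or at least $t$. Every polymatroid is 1-coarse, and its $t$-fold multiple is $t$-coarse. Add to two arbitrary polymatroids a fixed positive number of $t$-coarse ones. Then the worst ratio of the linear optimum to the integer optimum is $1+\Theta(t^{-1/2})$ as $t\to\infty$. Theorem 3 gives the order of the loss for all values of the coarseness parameters. For ordinary matroids its upper bound is vacuous, so in that case it does not improve [6] or [16].

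Theorem 1 is proved by standard tools, namely Frank's uncrossing and the criterion of Ghouila-Houri. The proof of Theorem 2 uses the method of Beck and Fiala [3] and the iterative refinement of Linhares, Olver, Swamy and Zenklusen [16]. The idea of paying a small loss for short alternating paths occurs in [4]. The new step is the dimension estimate of Proposition 5, which shows that any positive margin in the second polyhedron leaves room for further constraints.

## 2. PRELIMINARIES

Two sets are *intersecting* if they meet and neither contains the other. A *laminar* family has no intersecting pair. A *g-polymatroid* is the solution set of a system

$$x(B)\le b(B)\quad(B\in\mathcal B),\qquad x(P)\ge p(P)\quad(P\in\mathcal P)\tag{1}$$

with integer-valued $b,p$ and the following properties. The families $\mathcal B,\mathcal P$ consist of nonempty sets, and each is closed under union and intersection of intersecting members. On such pairs $b$ is submodular and $p$ is supermodular. Finally, if $B\in\mathcal B$ and $P\in\mathcal P$ are incomparable, then $B-P\in\mathcal B$, $P-B\in\mathcal P$ and $b(B)-p(P)\ge b(B-P)-p(P-B)$.

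We use four known facts.

**(A)** ([10], [12]) Integral translates of a g-polymatroid, and its intersections with integral boxes, are g-polymatroids.

**(B)** ([10], Proposition 6) If the dual of a linear program over (1) has an optimum, then it has one with laminar support.

**(C)** ([12], [13]) Let $Q$ be a nonempty bounded g-polymatroid, $r$ an integer and $s$ a new element. Put $\hat Q=\{(x,r-x(S)):x\in Q\}\subseteq\mathbf R^{S+s}$. Then $f(A)=\max\{y(A):y\in\hat Q\}$ is integer-valued and submodular, and
$$\hat Q=\{y:\ y(A)\le f(A)\text{ for }A\subseteq S+s,\ \ y(S+s)=r\}.$$

**(D)** ([14]) A matrix is totally unimodular if every set of its columns can be signed so that the signed sum has entries in $\{0,\pm1\}$.

An *upper bound* on $C\subseteq S$ is an integer-valued, nondecreasing, submodular function $f$ on $2^C$ with $f(\emptyset)=0$. A *lower bound* is defined in the same way with "supermodular" in place of "submodular". A vector $y$ *satisfies $f$ with margin* $\varepsilon\ge0$ if, for every $A\subseteq C$,

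$$y(A)\le(1-\varepsilon)f(A)\ \text{ (upper bound)},\qquad y(A)\ge(1+\varepsilon)f(A)\ \text{ (lower bound)}.\tag{2}$$

If no margin is mentioned, it is zero. By (C), a nonempty bounded g-polymatroid in $\mathbf R^S_+$ is described by one upper and one lower bound, namely the maximum and the minimum of $y(A)$ over it. These are its *border functions*.

We write $\{y_e\}$ for the fractional part of $y_e$, and call $e$ *fractional* if $\{y_e\}\neq0$. A *rounding* of $y$ is an integral vector $z$ with $\lfloor y\rfloor\le z\le\lceil y\rceil$.

## 3. GROUND SETS WITHOUT ODD CYCLES

Let $S_1,\dots,S_k$ be sets, not necessarily distinct, with union $S$. An *odd cycle* consists of distinct elements $e_1,\dots,e_m$ and distinct indices $i_1,\dots,i_m$, where $m\ge3$ is odd and $e_j,e_{j+1}\in S_{i_j}$ for all $j$ (mod $m$). A hypergraph without odd cycles has a totally unimodular incidence matrix [5], and the structure of these matrices is described in [18]. We need the following variant.

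**Proposition 1.** *Suppose that there is no odd cycle, and let $\mathcal L_i$ be a laminar family on $S_i$ for each $i$. Then the matrix whose rows are the incidence vectors of the members of $\mathcal L_1,\dots,\mathcal L_k$ is totally unimodular.*

**Proof.** Let $R\subseteq S$. For each $i$, go through the sets $X\in\mathcal L_i$ in order of increasing size, pairing the still unpaired elements of $X\cap R$ until at most one remains. This gives a matching $M_i$. By laminarity, all elements of $X\cap R$ but at most one are matched inside $X$.

We claim that the union of the $M_i$ is bipartite. Otherwise there are distinct elements $e_1,\dots,e_m$, with $m\ge3$ odd, and indices satisfying $e_j,e_{j+1}\in S_{i_j}$ and $i_j\ne i_{j+1}$. Take a shortest cyclic sequence with these properties. Suppose that $i_a=i_b$ for some $a<b$. Then both $e_{a+1},\dots,e_b$ and $e_{b+1},\dots,e_a$ close up through $S_{i_a}$, with consecutive indices still different. Their lengths are at least 2 and add up to $m$, so one of them is a shorter odd sequence. Hence the indices are distinct and we have an odd cycle, contrary to the hypothesis.

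Sign $R$ according to a bipartition. Matched elements cancel, so (D) applies. ∎

**Theorem 1.** *The following are equivalent.*

(i) *The sets $S_1,\dots,S_k$ have no odd cycle.*

(ii) *For every choice of a system (1) on each $S_i$, the union of the $k$ systems is TDI.*

(iii) *For every choice of a partition matroid on each $S_i$, the inequalities of the $k$ matroid polytopes together define an integral polytope.*

**Proof.** Assume (i). Let $c$ be integral and let $(y_1,\dots,y_k)$ be an optimal dual solution. It splits $c$ as $c_1+\dots+c_k$, where $y_i$ is an optimal dual solution of the $i$-th system for the objective $c_i$. By (B) we may take each $y_i$ to have laminar support. Restrict the dual program to these supports. Its optimum is unchanged, and its matrix is totally unimodular by Proposition 1, since negating rows does not affect this property. So it has an integral optimal solution, and (ii) follows.

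Statement (ii) implies (iii) by [9].

Finally, suppose that there is an odd cycle. On $S_{i_j}$ take the matroid whose only circuit is $\{e_j,e_{j+1}\}$, and on the other sets take free matroids. The vector with value $1/2$ on the cycle and $0$ elsewhere is feasible and has sum $m/2$. An integral point has sum at most $(m-1)/2$ on the cycle. Thus (iii) fails. ∎

An odd cycle needs three indices, so Frank's theorem is the case $k=2$. Under (i) an element may lie in arbitrarily many of the sets.

## 4. ARBITRARY GROUND SETS

We first record the refinement step of [16] in the form needed here.

**Proposition 2.** *Let $f$ be a $t$-coarse bound on $C$, and let $\emptyset\ne T\subsetneq C$. Define $f'(A)=f(A)$ on $T$ and $f''(A)=f(A\cup T)-f(T)$ on $C-T$. These are $t$-coarse bounds of the same kind as $f$, and a vector satisfying both of them satisfies $f$. If $y$ satisfies (2), with equality for $T$, then $y$ satisfies $f'$ and $f''$ with margin $\varepsilon$.*

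**Proof.** Sub- and supermodularity are inherited, and the increments of $f'$ and $f''$ are increments of $f$. The sum
$$f'(A\cap T)+f''(A-T)=f(A\cap T)+f(A\cup T)-f(T)$$
is at most $f(A)$ for an upper bound and at least $f(A)$ for a lower bound. This gives the second claim. For the last claim, subtract the equation for $T$ from the inequality for $A\cup T$. ∎

**Proposition 3.** *Let $y\ge0$ satisfy a $t$-coarse bound $f$ on $C$ with margin $\varepsilon$, and suppose that a rounding $z$ of $y$ violates $f$. Then $C$ has more than $1+\varepsilon t$ fractional elements. Suppose that it has exactly two, $e$ and $e'$. If $f$ is an upper bound, then $z$ rounds both up and $\{y_e\}+\{y_{e'}\}\le1-\varepsilon t$. If $f$ is a lower bound, then $z$ rounds both down and $\{y_e\}+\{y_{e'}\}\ge1+\varepsilon t$.*

**Proof.** Let $f$ be an upper bound and $z(A)\ge f(A)+1$. If $f(A)=0$, then $y$ vanishes on $A$, and so does $z$, which is impossible. Hence $f(A)\ge t$, and
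$$z(A)-y(A)\ge1+\varepsilon f(A)\ge1+\varepsilon t.$$
An element rounded up contributes $1-\{y_e\}<1$ to the left side, and the other elements contribute at most zero. All the assertions follow.

If $f$ is a lower bound, then $0\le z(A)\le f(A)-1$ for some $A$. Again $f(A)\ge t$, so $y(A)-z(A)\ge1+\varepsilon t$. An element rounded down contributes $\{y_e\}<1$, and we conclude in the same way. ∎

**Proposition 4.** *Let $y$ be a point of a bounded g-polymatroid $Q$, and let $W$ be its set of fractional elements. There is a family $\mathcal N$ of disjoint subsets of $W$, each of size at least two and with integral $y$-sum, which has the following property. If $d$ vanishes outside $W$ and $d(N)=0$ for all $N\in\mathcal N$, then $y+\theta d\in Q$ for all sufficiently small $|\theta|$.*

**Proof.** Lift $y$ to $\hat y\in\hat Q$ as in (C). The sets $A$ with $\hat y(A)=f(A)$ are closed under union and intersection, and include $\emptyset$ and $S+s$. Call two elements equivalent if none of these tight sets separates them. Each class is the difference of two nested tight sets, so its $\hat y$-sum is an integer.

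Let $\mathcal N$ consist of the nonempty intersections of $W$ with the classes not containing $s$. Its members have integral $y$-sum, and therefore are not singletons. Extend $d$ by $d_s=-d(S)$. It sums to zero on every class, hence on every tight set. The remaining inequalities are strict at $\hat y$. ∎

The next proposition turns a margin into degrees of freedom.

**Proposition 5.** *Let $W\ne\emptyset$, $a\in(0,1)^W$ and $0\le\delta\le1$. Let each of $\mathcal N$ and $\mathcal D$ be a family of disjoint subsets of $W$ of size at least two. Suppose that the two-element members of $\mathcal N$ have $a$-sum $1$. Suppose also that the two-element members of $\mathcal D$ either all have $a$-sum at most $1-\delta$, or all have $a$-sum at least $1+\delta$. Then*
$$\dim\{d\in\mathbf R^W:\ d(X)=0\text{ for }X\in\mathcal N\cup\mathcal D\}>\frac{\delta|W|}{12}.$$

**Proof.** Replacing $a$ by $1-a$ if necessary, assume the first alternative. Regard the two-element members of $\mathcal N$ as red edges on $W$, and those of $\mathcal D$ as blue edges. Each colour forms a matching. The components are therefore alternating paths (possibly single vertices) and even cycles (possibly of length two). Let $\kappa$ be their number. Each component carries an alternating $\pm1$ vector, so the equations given by the edges have a solution space of dimension $\kappa$.

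Call a pair (vertex, colour) *vacant* if no edge of that colour meets the vertex. A path has two vacant pairs, and a cycle has none. A member of $\mathcal N$ of size at least three accounts for at least three red vacant pairs. Likewise such a member of $\mathcal D$ accounts for at least three blue ones, and no pair is counted twice. So there are at most $2\kappa/3$ further equations, and the dimension is at least $\kappa/3$. This settles the case $\delta=0$.

Let $\delta>0$, and consider a component with $\beta\ge1$ blue edges. If it were a cycle, its $a$-sum would be both equal to $\beta$ and at most $\beta(1-\delta)$. So it is a path. The $2\beta$ ends of its blue edges have $a$-sum at most $\beta(1-\delta)$. These vertices consist of the ends of $\beta-1$ red edges and two further vertices, so their $a$-sum exceeds $\beta-1$. Hence $\beta<1/\delta$.

A path with $\beta\ge0$ blue edges has at most $2\beta+2$ vertices. Every component therefore has fewer than $2/\delta+2\le4/\delta$ vertices, and $\kappa>\delta|W|/4$. ∎

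We can now prove the main result.

**Theorem 2.** *Let $Q\subseteq\mathbf R^S$ be a g-polymatroid, and let $x\in Q$ be nonnegative. For $i=0,1,\dots,m$, let $f_i$ be a $t_i$-coarse upper or lower bound on $S_i\subseteq S$ which $x$ satisfies with margin $\varepsilon_i$. Here $t_i\ge1$, $\varepsilon_0\ge0$, and $\varepsilon_i>0$ for $i\ge1$. Put $\delta=\min\{1,\varepsilon_0t_0\}$ and suppose that*

$$\sum_{i\ge1:\ e\in S_i}\frac1{\varepsilon_it_i}\le\frac\delta{12}\qquad\text{for every }e\in S.\tag{3}$$

*Then $x$ is a convex combination of roundings of $x$ which lie in $Q$ and satisfy all of $f_0,\dots,f_m$.*

**Proof.** By (A) we may assume that $Q$ lies in the box $[\lfloor x\rfloor,\lceil x\rceil]$. We describe the process for an upper bound $f_0$, with the changes for a lower bound in square brackets.

*States.* A state consists of a point $y\in Q$ and, for each $i$, a partition of $S_i$ into *cells*. Each cell $C$ of $f_i$ carries a $t_i$-coarse bound $f_C$ of the same kind as $f_i$. Any vector satisfying the bounds of all cells of $f_i$ satisfies $f_i$. Each cell has one of three labels, with the following requirements.

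- *Open:* $y$ satisfies $f_C$ with margin $\varepsilon_i$.
- *Guarded* (only for $i=0$): $C$ has exactly two fractional elements. Their fractional parts add up to at most $1-\delta$ [at least $1+\delta$]. Every rounding of $y$ that does not round both of them up [down] satisfies $f_C$.
- *Settled:* every rounding of $y$ satisfies $f_C$.

Initially $y=x$, and each $S_i$ is one open cell. We write $W$ for the set of fractional elements of the current point.

*Updating the cells.* As long as an open cell has a nonempty proper subset for which (2) holds with equality, split it into two open cells by Proposition 2. Then label as settled each open cell whose bound is satisfied by all roundings of $y$. Finally, label as guarded each remaining open cell of $f_0$ with exactly two fractional elements. Proposition 3 justifies this label.

By the same proposition, every open cell of $f_i$ now has more than $1+\varepsilon_it_i$ elements in $W$. In particular, if $W=\emptyset$ then all cells are settled. In that case $y$ is a rounding of the required kind, and we stop.

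*Finding a direction.* Let $W\ne\emptyset$. Put $a_e=\{y_e\}$ and take $\mathcal N$ from Proposition 4. A two-element member of $\mathcal N$ has integral $a$-sum, which must be 1. Let $\mathcal D$ consist of the sets $C\cap W$, where $C$ is an open or guarded cell of $f_0$. Its two-element members come from guarded cells. Proposition 5 therefore applies and gives a space of dimension greater than $\delta|W|/12$.

By (3), the total number of open cells of $f_1,\dots,f_m$ is at most
$$\sum_{i\ge1}\frac{|S_i\cap W|}{\varepsilon_it_i}\le\frac{\delta|W|}{12}.$$
Hence there is a vector $d\ne0$, vanishing outside $W$, which sums to zero on every member of $\mathcal N$, every guarded cell and every open cell.

*Moving.* Consider the points $y+\theta d$ that lie in $Q$ and satisfy the inequalities (2) of all open cells. They form a closed bounded segment. The inequality for a whole open cell is unaffected by $d$, and those for its nonempty proper subsets are strict at $y$. Together with Proposition 4, this shows that $y$ lies strictly between the two ends of the segment.

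Let $y^*$ be either end. Since $\lfloor y\rfloor\le y^*\le\lceil y\rceil$, every rounding of $y^*$ is a rounding of $y$. Thus the requirements for open and settled cells hold at $y^*$. So does the requirement for a guarded cell whose two elements are still fractional, because the sum of these two coordinates is unchanged.

Suppose that one of the two coordinates of a guarded cell has become integral. Their sum exceeds the sum of their former floors by at most 1 [at least 1]. Hence at least one of them now equals its former floor [ceiling]. Every rounding of $y^*$ then satisfies $f_C$, and we label the cell settled. We have obtained a state at each end of the segment, and we continue from both.

*Termination.* The segment lies in the minimal face $F$ of $Q$ containing $y$. Each end either lies on a proper face of $F$, or makes tight an inequality (2) that varies along $d$. In the latter case a cell is split in the next update. Every branch of the process therefore stops after at most $|S|+\sum_i|S_i|$ moves. Each point is a convex combination of its two successors, so $x$ is a convex combination of the final points. ∎

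For $m=0$ condition (3) holds with $\varepsilon_0=0$. This case recovers the integrality asserted by the intersection theorem, which was not used in the proof.

**Proposition 6.** *The case $m=0$ of Theorem 2 implies that the intersection of any two g-polymatroids $Q,Q'$ is integral.*

**Proof.** Let $x\in Q\cap Q'$. By (A) we may assume that $Q,Q'\subseteq[0,1]^S$. Apply (C) to $Q'$ with $r=|S|$. The lifted polytope is nonnegative, so its function $f$ is nondecreasing and is a 1-coarse upper bound on $S+s$. Apply Theorem 2 to the g-polymatroid $Q\times\mathbf R$, the bound $f_0=f$ and the point $(x,r-x(S))$. Each integral point in the resulting combination has coordinate sum at most $r$, and the average sum is $r$. So all these points lie in the lift of $Q'$. Delete the last coordinate. ∎

Further g-polymatroids enter through their border functions.

**Proposition 7.** *Let $Q_1$ be a g-polymatroid and $Q_2$ a $t_2$-coarse polymatroid. For $3\le i\le k$, let $Q_i\subseteq\mathbf R_+^S$ be a nonempty bounded g-polymatroid with $t_i$-coarse border functions $p_i,b_i$. Put $\sigma=\sum_{i\ge3}1/t_i$, and suppose that $\varepsilon=\max\{\sqrt{24\sigma/t_2},\,24\sigma\}<1$. If $x\in Q_1\cap(1-\varepsilon)Q_2$ and*
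$$(1+\varepsilon)p_i(A)\le x(A)\le(1-\varepsilon)b_i(A)\qquad(A\subseteq S,\ 3\le i\le k),$$
*then $x$ is a convex combination of integral points of $Q_1\cap\dots\cap Q_k$.*

**Proof.** Let $f_0$ be the function of $Q_2$, and use the $2(k-2)$ border functions as the other bounds. For $k\ge3$, condition (3) reads $2\sigma/\varepsilon\le\min\{1,\varepsilon t_2\}/12$. This holds by the choice of $\varepsilon$. ∎

For polymatroids the margin can be created by scaling. Let $\lambda(t_1,\dots,t_k)$ be the supremum of
$$1-\frac{\max\{cz:\ z\in P_1\cap\dots\cap P_k,\ z\text{ integral}\}}{\max\{cx:\ x\in P_1\cap\dots\cap P_k\}}$$
over all ground sets, all $t_i$-coarse polymatroids $P_i$, and all objectives $c$ for which the denominator is positive. Edmonds' theorem says that $\lambda(t_1,t_2)=0$.

**Theorem 3.** *Let $k\ge3$, let $1\le t_1\le\dots\le t_k$ be integers, and put $\sigma=\sum_{i\ge3}1/t_i$. Then*
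$$\frac1{28\sqrt{t_2t_3}}\ \le\ \lambda(t_1,\dots,t_k)\ \le\ \max\Big\{\sqrt{12\sigma/t_2},\ 12\sigma\Big\}\ \le\ \frac{12(k-2)}{\sqrt{t_2t_3}}.$$

**Proof.** The last inequality follows from $\sigma\le(k-2)/t_3$ and $t_2\le t_3$.

Denote the maximum by $\varepsilon$. For the upper estimate we may assume $\varepsilon<1$. Let $x$ be an optimal point. Then $(1-\varepsilon)x$ lies in $P_1$ and satisfies the functions of $P_2,\dots,P_k$ with margin $\varepsilon$. Take $Q=P_1$ and let $f_0$ be the function of $P_2$. Since $\sigma/\varepsilon\le\min\{1,\varepsilon t_2\}/12$, Theorem 2 gives a common integral point $z$ with $cz\ge(1-\varepsilon)cx$.

For the lower estimate put $a=t_2$, $T=t_3$ and $n=\lfloor\sqrt{T/a}\rfloor\ge1$. Take a cycle of length $4n$, with vertex classes $U_1,U_2$ and perfect matchings $M_1,M_2$. Let $E(v)$ be the pair of edges at the vertex $v$. The ground set consists of the edges, an element $g_v$ for each vertex $v$, and two elements $h_1,h_2$. Besides $x\ge0$, impose

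$$x(E(v))+x(g_v)\le a+1,\tag{4}$$
$$x(g_v)\le a,\tag{5}$$
$$x(M_j)+x(h_j)\le T+n,\tag{6}$$
$$x(h_j)\le T.\tag{7}$$

Assign to $P_1$ the inequalities (4) for $v\in U_1$, (5) for $v\in U_2$, and (7). Assign to $P_2$ the remaining inequalities (4) and (5), and assign (6) to $P_3$. In each of $P_1,\dots,P_k$, give every element not yet constrained a very large capacity of its own. Each $P_i$ is then defined by capacities of at least $t_i$ on disjoint sets, so it is a $t_i$-coarse polymatroid.

Give weight $2n$ to the edges and to the elements $g_v$, and weight 1 to $h_1$ and $h_2$. Then
$$cx=n\sum_v\big(x(E(v))+2x(g_v)\big)+x(h_1)+x(h_2).$$
The point with value $1/2$ on the edges, $a$ on each $g_v$ and $T$ on each $h_j$ is feasible. Its objective value is
$$V=4n^2(2a+1)+2T\le12an^2+2T\le14T.$$

Let $z$ be integral and feasible. By (4) and (5), the term $z(E(v))+2z(g_v)$ is at most $2a+1$, and it is at most $2a$ unless $z(E(v))=1$. So $cz\le V-n$ if $z(E(v))\ne1$ for some $v$. Otherwise the edges used by $z$ form one of the matchings $M_j$. Then (6) gives $z(h_j)\le T-n$, and again $cz\le V-n$. As $n\ge\frac12\sqrt{T/a}$, we obtain $\lambda\ge n/V\ge1/(28\sqrt{aT})$. ∎

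**Remark.** When $m\ge1$, the margin for $f_0$ in Theorem 2 cannot be omitted, however large the other products $\varepsilon_it_i$ are. On the edges of the cycle above, with $n$ even, let $Q$ be given by $x\ge0$ and $x(E(v))=1$ for $v\in U_1$. Let $f_0$ express $x(E(v))\le1$ for $v\in U_2$, and let $f_1$ express $x(M_j)\le3n/2$ for $j=1,2$. The point $x\equiv1/2$ is feasible with $\varepsilon_0=0$ and $\varepsilon_1t_1=n/2$, but no integral point is feasible.

**Remark.** Coarseness does not make the dual nearly integral. On $\{1,2,3\}$ let $P_i$ be given by $x\ge0$, $x_i\le t$ and $x_j+x_l\le t$, where $\{i,j,l\}=\{1,2,3\}$. For $c\equiv1$ the linear optimum is $3t/2$, while every integral dual solution costs at least $2t$.

Two questions remain open here. Can the one-sided bound $f_0$ in Theorem 2 be replaced by both border functions of a g-polymatroid, still with an arbitrarily small margin? And what is the correct dependence on $k$ in Theorem 3?

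## REFERENCES

[1] A. Abdi – G. Cornuéjols – G. Zambelli, Arc connectivity and submodular flows in digraphs, *Combinatorica,* 44 (2024).

[2] S. Arndt – B. Moseley – K. Pruhs – C. Swamy – M. Zlatin, Approximation algorithms for matroid-intersection coloring with applications to Rota's basis conjecture, arXiv:2604.03735 (2026).

[3] J. Beck – T. Fiala, "Integer-making" theorems, *Discrete Appl. Math.,* 3 (1981), 1–8.

[4] C. Chekuri – J. Vondrák – R. Zenklusen, Multi-budgeted matchings and matroid intersection via dependent rounding, in: *Proc. 22nd ACM–SIAM Symposium on Discrete Algorithms,* 2011, 1080–1097.

[5] F.G. Commoner, A sufficient condition for a matrix to be totally unimodular, *Networks,* 3 (1973), 351–365.

[6] Y. Cong – Y. Zhao, Integrality-gap bounds for weighted matchoids and matroid intersection, arXiv:2609.21477 (2026).

[7] V.I. Danilov – G.A. Koshevoy, Discrete convexity and unimodularity I, *Advances in Math.,* 189 (2004), 301–324.

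[8] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: *Combinatorial Structures and their Applications,* Gordon and Breach, New York, 1970, 69–87.

[9] J. Edmonds – R. Giles, A min–max relation for submodular functions on graphs, *Annals of Discrete Math.,* 1 (1977), 185–204.

[10] A. Frank, Generalized polymatroids, in: *Finite and Infinite Sets* (Eger, 1981), Colloq. Math. Soc. János Bolyai 37, North-Holland, Amsterdam, 1984, 285–294.

[11] A. Frank – T. Király – J. Pap – D. Pritchard, Characterizing and recognizing generalized polymatroids, *Math. Programming,* 146 (2014), 245–273.

[12] A. Frank – É. Tardos, Generalized polymatroids and submodular flows, *Math. Programming,* 42 (1988), 489–563.

[13] S. Fujishige, A note on Frank's generalized polymatroids, *Discrete Appl. Math.,* 7 (1984), 105–109.

[14] A. Ghouila-Houri, Caractérisation des matrices totalement unimodulaires, *C. R. Acad. Sci. Paris,* 254 (1962), 1192–1194.

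[15] T. Király – L.C. Lau – M. Singh, Degree bounded matroids and submodular flows, *Combinatorica,* 32 (2012), 703–720.

[16] A. Linhares – N. Olver – C. Swamy – R. Zenklusen, Approximate multi-matroid intersection via iterative refinement, *Math. Programming,* 183 (2020), 397–418; arXiv:1811.09027.

[17] A. Schrijver, Total dual integrality from directed graphs, crossing families, and sub- and supermodular functions, in: *Progress in Combinatorial Optimization,* Academic Press, Toronto, 1984, 315–361.

[18] M. Yannakakis, On a class of totally unimodular matrices, *Math. Oper. Res.,* 10 (1985), 280–304.
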